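\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\T{^\top}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathcal P}
\newcommand{\eps}{\varepsilon}
\newcommand{\sdp}{\alpha^{\rm sdp}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\width}{width}
\DeclareMathOperator{\Diag}{Diag}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}{Lemma}

\title{Limits of SDP bounds for minimizing quadratic functions over the $\ell^p$-ball}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The eigenvalue bound approximates the minimum of a quadratic form over the $\ell^p$-ball in $\R^n$, $1\le p<2$, within a factor of $n^{2/p-1}$. We prove that this exponent is optimal among all SDP relaxations of size $\exp(n^{o(1)})$ whose feasible set does not depend on the form. This covers the copositive bound and the first $n^{o(1)}$ levels of the hierarchies which refine it. No complexity assumption is used. For the unit ball of an arbitrary norm, the loss is at least the squared type-2 constant, up to a factor $n^{o(1)}$. This is sharp for all symmetric norms and for all norms with bounded cotype-2 constant.
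\end{abstract}

\section{Introduction}

For the unit ball $B$ of a norm on $\R^n$ and a symmetric, possibly indefinite matrix $C$, let
$$\alpha^*(C)=\min\{y\T Cy: y\in B\}\le 0\,.$$
Our main concern is $B=B_p=\{y:\|y\|_p\le1\}$ with $1\le p<2$. Since $B_p\subseteq B_2\subseteq n^{1/p-1/2}B_p$, the eigenvalue bound $\min\{0,\lambda_{\min}(C)\}$ lies between $n^{2/p-1}\alpha^*(C)$ and $\alpha^*(C)$. Nesterov~\cite{Nes} proposed an SDP bound for $p=1$ and remarked on the lack of practical ones for $1<p<2$. Bomze, Frommlet and Rubey~\cite{BFR} rewrote the case $p=1$ as a Standard Quadratic Optimization Problem (StQP), showed that the resulting copositive bound dominates Nesterov's, and rescaled it to compete with the eigenvalue bound for $p>1$. Xia, Gong and Han~\cite{XGH} tightened both of these bounds.

Here we ask how far such improvements can go. We show that \emph{every} SDP bound of size $N\ge n$, in the sense of Section~\ref{model}, is off in the worst case by a factor of at least
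\begin{equation}\label{main}
n^{2/p-1}\exp\big(-O(\sqrt{\ln n\,\ln\ln N})\big)\,.
\end{equation}
In fact, size $\exp(n^{\Omega(1)})$ is both necessary and sufficient to gain a power of $n$ over the eigenvalue bound. For a general norm, \eqref{main} holds with the squared type-2 constant in place of $n^{2/p-1}$.

The closest earlier result known to us is due to Bandeira, Mixon and Steinerberger~\cite{BMS}. They showed for $p=1$ that the particular relaxation $W\succeq O$, $\sum_{i,j}|W_{ij}|\le1$ can lose a factor of order $\sqrt n$. Already for that relaxation, \eqref{main} raises the exponent from $1/2$ to $1$. Bhattiprolu, Lee and Naor~\cite{BLN} identified the type-2 constant as the obstacle to approximating $\alpha^*$, with hardness results that rest on complexity hypotheses. Recently Bhattiprolu~\cite{Bh} excluded the factor $2^{\log^{1-\eps}n}$ for $p=1$ unless NP has randomized quasi-polynomial algorithms, leaving fixed $p>1$ open. Our statement is restricted to SDP bounds, but it is unconditional and gives the exact exponent. Lower bounds against all small SDPs were first obtained by Lee, Raghavendra and Steurer~\cite{LRS}, for combinatorial polytopes and constraint satisfaction; see~\cite{KL} for exponential versions. We use their notion of relaxation, but not their theorems.

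We proceed in the following order. After defining general SDP bounds, we construct a quadratic form which is positive at all vectors with $n^{1-o(1)}$ nonzero coordinates. Next we show that every small relaxation of the StQP has a feasible point at which a copy of this form is negative. Together these facts give~\eqref{main}. The last section treats arbitrary norms.

\section{\label{model}SDP bounds of arbitrary size}

Let $\PP$ denote the cone of positive semidefinite matrices, $A\bullet A'=\trace(AA')$, and $\Delta^k$ the standard simplex in $\R^k$, with vertices $e_i$. We write $\|\cdot\|$ for the Euclidean and the spectral norm, and $\|\cdot\|_F$, $\|\cdot\|_*$ for the Frobenius and the nuclear norm. The projection onto a set $S$ of coordinates is $P_S$.

An \emph{SDP bound of size $N$} for $B$ consists of an affine space $\mathcal A$ of symmetric $N\times N$ matrices, an arbitrary map $X:B\to\mathcal A\cap\PP$, and for each $C$ an affine function $f_C$ with $f_C(X(y))=y\T Cy$ for all $y\in B$. Its value is
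$$\sdp(C)=\inf\{f_C(X):X\in\mathcal A\cap\PP\}\le\alpha^*(C)\,.$$
Its \emph{ratio} is the least $\rho\ge1$ such that $\sdp(C)\ge\rho\,\alpha^*(C)$ for all $C$, or $\infty$ if there is none. Linear inequalities count as $1\times1$ diagonal blocks. The relaxations in \cite{Nes,BFR,XGH,BMS} have polynomial size, and level $j$ of Lasserre's or Parrilo's hierarchy for the StQP has size $n^{O(j)}$. Constraints that are generated after inspecting $C$ are not covered.

We shall produce feasible points from signed measures, always finitely supported. If such a measure $\mu$ on $B$ has total mass one, then $\int X\,d\mu\in\mathcal A$. Hence
\begin{equation}\label{signed}
\int X\,d\mu\succeq O\quad\mbox{implies}\quad \sdp(C)\le\int y\T Cy\,d\mu(y)\,.
\end{equation}

Let us fix the parameters. We take $N\ge n\ge3$, as smaller SDPs can be padded. Put $r=\lceil18\ln N\rceil$, and let $d$ be the least power of two with $\ln d\ge50\sqrt{\ln n\,\ln r}$. Any fixed power of $d$ is then $\exp(O(\sqrt{\ln n\,\ln\ln N}))$. Our lower bounds are trivial for bounded $n$, so we may assume that $n$, and with it $r$ and $d$, exceeds any given absolute constant.

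Sections~\ref{sparse} and~\ref{feasible} refer to an integer $k$ with $d^{40}\le k\le n$; for the $\ell^p$-ball we will take $k=n$. Put
$$J=\lceil4\ln n/\ln d\rceil\,,\qquad \Lambda=r^J\,,\qquad h=d^{1/4}\,,\qquad\tau=h/\sqrt d=d^{-1/4}\,.$$
Then $160\le J\le5\ln n/\ln d$, and therefore
\begin{equation}\label{par}
r^{160}\le\Lambda\le d^{1/500}\qquad\mbox{and}\qquad\tau^J\le1/n\,.
\end{equation}

\section{\label{sparse}Quadratic forms which are positive\\ at sparse vectors}

By Erd\H os and Sachs~\cite{ES}, there is an $r$-regular graph of girth larger than $4J$ with at most $4r^{4J+1}$ vertices. Its bipartite double cover $\Gamma$ has $|\Gamma|\le d$ vertices, and its edges split into $r$ perfect matchings, which we call colours. Choose a multiple $q$ of $d$ such that $m=q|\Gamma|$ satisfies
\begin{equation}\label{mdef}
k/d^{22}\le m\le k/d^{21}\,,\qquad\mbox{and put}\quad\sigma=q/d^4\,,\quad s=\lfloor m/d^8\rfloor\le\sigma/d^3\,.
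\end{equation}
The coordinates of $\R^m$ are arranged in \emph{layers} $\{a\}\times[q]$, one for each vertex $a$ of $\Gamma$, where $[q]=\{1,\ldots,q\}$.

For each colour $c$ we will pick a partition $\Pi_c$ of $[q]$ into sets of size $d$. Its copies in the layers are the \emph{$c$-cells}. A set of coordinates is \emph{$(c,j)$-thin} if it has at most $j$ points in every $c$-cell.

\begin{lem}\label{split}
The partitions can be chosen so that every set $S$ of at most $\sigma$ coordinates is a disjoint union $S_1\cup\ldots\cup S_r$, where $S\setminus S_c$ is $(c,4r)$-thin for each $c$.
\end{lem}

\begin{proof}
Choose the partitions independently and uniformly. Fix $c\ne c'$ and $1\le t\le\sigma/4$, and let $\theta=td/q\le1/(4d^3)$. The probability that the union of some $t$ members of $\Pi_c$ shares at least $4t$ points with the union of some $t$ members of $\Pi_{c'}$ is at most
$$\binom{q/d}{t}^2\binom{td}{4t}\theta^{4t}\le\Big[\Big(\frac{\rm e}{\theta}\Big)^2\Big(\frac{{\rm e}\,d\,\theta}{4}\Big)^4\Big]^t\le d^{-2t}\,.$$
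These probabilities sum to at most $2r^2/d^2<1$. Fix partitions for which none of the events occurs.

It suffices to treat a nonempty $S$ inside one layer. For $c\ne c'$, some $c$-cell or $c'$-cell contains between one and four points of $S$, since otherwise the event with $t=\lfloor|S|/4\rfloor$ would occur. Remove these points, assign them to the colour of that cell, and repeat. This divides $S$ into a $(c,4)$-thin and a $(c',4)$-thin part.

Do so for every pair of colours. The points that are assigned to $c$ at least once form a $(c,4r)$-thin set. For each point there is at most one colour to which it is never assigned. Put the point into $S_c$ for that colour $c$, or into $S_1$ if there is none.
\end{proof}

We fix one such splitting for every $S$ and call $S_c$ the \emph{$c$-part} of $S$. Observe that $S_c$ is $(c',4r)$-thin for all $c'\ne c$.

If $\{a,b\}$ is an edge of colour $c$ and $P\in\Pi_c$, we call $\{a,b\}\times P$ a \emph{block} of colour $c$. Let $H_c$ act on each of these blocks by $\left[\begin{smallmatrix}O&H\\H&O\end{smallmatrix}\right]$, where $H$ is the symmetric orthogonal Hadamard matrix of order $d$, with entries $\pm d^{-1/2}$. Put
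$$U_c=D_cH_cD_c\,,$$
with diagonal sign matrices $D_c$ still to be chosen. Each $U_c$ is symmetric and orthogonal, with zero diagonal. Looking at one block at a time, we obtain for $(c,h)$-thin sets $S,S'$ and all $v$
\begin{equation}\label{one}
\|P_{S'}U_cP_S\|\le\tau\qquad\mbox{and}\qquad\|P_SU_cv\|_1\le\tau\|v\|_1\,.
\end{equation}

For a word $w$ in the colours, let $U_w$ be the corresponding product. Words form a group under the cancellation rule $cc=1$, and a word is \emph{reduced} if no cancellation is possible. The matrix $U_w$ permutes the layers. If $w$ is reduced and of length $|w|\le4J$, it moves each layer along a path of $\Gamma$ without repeated vertices. The first inequality in~\eqref{one} extends to such words.

\begin{lem}\label{words}
The $D_c$ can be chosen so that $\|P_{S'}U_wP_S\|\le20J\tau$ whenever $w=c_j\cdots c_1$ is reduced, $1\le j\le4J$, the set $S$ is $(c_1,h)$-thin, $S'$ is $(c_j,h)$-thin, and $|S|,|S'|\le\sigma/d$.
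\end{lem}

\begin{proof}
Take all signs independent and uniform. We may assume that $S$ lies in one layer and $S'$ in its image. Fix unit vectors $v_0$ and $v'$ supported in $S$ and $S'$. For $i=1,\ldots,j-1$, let $T$ be the set where $U_{c_i}v_{i-1}$ exceeds $\sigma^{-1/2}$ in modulus, and write
$$U_{c_i}v_{i-1}=v_i+a_i+b_i\,,$$
where the three terms are the restrictions to the $c_i$-part of $T$, to the rest of $T$, and to the complement of $T$. By induction $\|v_i\|\le1$, so that indeed $|T|\le\sigma$. The support of $v_i$ is $(c_{i+1},h)$-thin. Thus \eqref{one} gives $\|a_i\|\le\tau$ and $|v'^\top U_{c_j}v_{j-1}|\le\tau$, whence
$$|v'^\top U_wv_0|\le j\tau+\sum_{i<j}|b_i\T U_{c_{i+1}}\cdots U_{c_j}v'|\,.$$

Consider the signs of $D_{c_{i+1}}$ in the layer that carries $b_i$. As the path repeats no edge, $b_i$ does not depend on them, and they enter $U_{c_{i+1}}\cdots U_{c_j}v'$ only through the leftmost diagonal factor. Condition on all other signs. Since $\|b_i\|_\infty\le\sigma^{-1/2}$, Hoeffding's inequality shows that the $i$-th summand exceeds $\tau$ with probability at most $2\exp(-\tau^2\sigma/2)$.

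Now let $v_0$ and $v'$ run through $\frac14$-nets of their unit spheres, with at most $9^{\sigma/d}$ points each. There are at most $n^{5\sigma/d}/2$ choices of $w,i,S,S',v_0,v'$ altogether, while
$$\tau^2\sigma/2=(\sigma/d)\sqrt d/2>5(\sigma/d)\ln n$$
by \eqref{par} and $\ln n\le r$. So for some choice of signs, $|v'^\top U_wv_0|\le2j\tau$ on all the nets. Passing from the nets to the spectral norm costs a factor of at most two.
\end{proof}

For $\eps\in\{\pm1\}^r$, let $\eps_w$ be the product of the $\eps_c$ along $w$, and define
\begin{equation}\label{ZW}
Z_\eps=I+\sum_{w\ {\rm reduced},\ 0\le|w|\le2J}\eps_wU_w\,,\qquad W_\eps=I-\frac3r\sum_{c=1}^r\eps_cU_c\,.
\end{equation}
The function $w\mapsto\eps_w$ is positive definite on the tree of reduced words, and we will show that sparse vectors behave as if they lived on this tree. Transferring positivity from a tree to small sets is a known device for Sherali--Adams relaxations~\cite{CMM}. Here we need it for sets of nearly full size, and with a matrix of small norm.

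\begin{prop}\label{pos}
For every $\eps$, all diagonal entries of $Z_\eps$ equal $2$, and
\begin{description}
\item[(a)] $\|Z_\eps\|\le d$ and $Z_\eps\bullet W_\eps=-m$;
\item[(b)] $x\T Z_\eps x\ge\frac12\|x\|^2$ whenever $x$ has at most $s$ nonzero coordinates.
\end{description}
\end{prop}

\begin{proof}
The sum defining $Z_\eps$ has at most $2\Lambda^2$ terms, and $U_w$ has zero diagonal for reduced $w$ with $1\le|w|\le4J$. This gives the diagonal, the norm bound, and $Z_\eps\bullet W_\eps=2m-3m$.

For (b), note that \eqref{one} and Lemma~\ref{words} are unaffected if $U_c$ is replaced by $\eps_cU_c$. So let all $\eps_c=1$, put $Y=Z_\eps-I$, and let $\|x\|=1$. We have to prove $x\T Yx\ge-\frac12$. Write $\approx$ for equality up to $\Lambda^{10}\tau$, a quantity which is at most $d^{-1/5}$.

\smallskip\noindent\emph{Decomposing $x$.} We define vectors $x_w$ for all words of length at most $J$, reduced or not, starting with $x$ for the empty word. Let $x_w^c$ be the restriction of $x_w$ to the $c$-part of its support. Obtain $x_{wc}$ from $U_cx_w^c$ by deleting the $c$-part of its support, and put $z_{w,c}=x_w^c-U_cx_{wc}$. Both $x_{wc}$ and $U_cz_{w,c}$ are restrictions of $U_cx_w^c$, so all these vectors have norm at most one. The support of $x_{wc}$ is $(c,4r)$-thin, and thus
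$$|\supp x_{wc}|\le4r\,|\supp x_w|\,,\qquad\|x_{wc}\|_1\le\tau\|x_w\|_1\,.$$
In particular, every set which we split has at most $d(4r)^Js\le d\Lambda^2s\le\sigma$ points. Iterating $x_w=\sum_c(z_{w,c}+U_cx_{wc})$ gives
\begin{equation}\label{dec}
x=\sum_{|w|<J}\sum_cU_wz_{w,c}+\sum_{|w|=J}U_wx_w\,.
\end{equation}
The last sum has norm at most $\Lambda\tau^J\sqrt m\le\Lambda\tau$, by~\eqref{par}.

Let $A_c$ be the union, over $|w|<J$, of the $c$-parts of the supports of $x_w$, $U_cx_w^c$ and $U_cx_{wc}$. This set is $(c',12r\Lambda)$-thin for every $c'\ne c$, and $|A_c|\le3d\Lambda^3s\le\sigma/d$. The vectors $U_cz_{w,c}$ and $x_w^c$ vanish outside $A_c$. By~\eqref{one}, the part of $U_cx_{wc}$ outside $A_c$ has norm at most $\tau$. Hence both $z_{w,c}$ and $U_cz_{w,c}$ lie within $\tau$ of their restrictions to $A_c$.

\smallskip\noindent\emph{Evaluating the form.} Drop the last sum in~\eqref{dec} and expand $x\T Yx$. This produces at most $8\Lambda^4$ terms
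$$z_{w',c'}\T U_g\,z_{w,c}\,,\qquad g=w'^{-1}uw\,,\quad u\mbox{ reduced},\ |u|\le2J\,.$$
Reduce $g$, then strip a leading $c'$ and a trailing $c$ if they are present. Unless $g\in\{1,c,c',c'c\}$, we are left with a nonempty reduced word of length at most $4J$ which neither starts with $c'$ nor ends with $c$. Lemma~\ref{words}, applied to $A_c$ and $A_{c'}$, then bounds the term by $20J\tau+2\tau$.

Each element $g$ of the set $\{1,c,c',c'c\}$ occurs for exactly one $u$, because $w'gw^{-1}$ has length at most $2J$. For $c=c'$ this set is $\{1,c\}$. With $y_c=(I+U_c)\sum_wz_{w,c}$ we arrive at
\begin{equation}\label{eval}
x\T Yx\approx\sum_{c\ne c'}y_{c'}\T y_c+\frac12\sum_c\|y_c\|^2=\Big\|\sum_cy_c\Big\|^2-\frac12\sum_c\|y_c\|^2\,.
\end{equation}

\smallskip\noindent\emph{Positivity.} We have $\|y_c\|\le2\Lambda$ and $\|y_c-P_{A_c}y_c\|\le\Lambda\tau$. The overlap $O_c=A_c\cap\bigcup_{c'\ne c}A_{c'}$ is $(c,h)$-thin, since $12r^2\Lambda\le h$. The vector $y_c$ is fixed by the orthogonal projection $\frac12(I+U_c)$, so \eqref{one} yields
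$$\|P_{O_c}y_c\|^2\le\big\|P_{O_c}\tfrac12(I+U_c)P_{O_c}\big\|\,\|y_c\|^2\le\frac{1+\tau}2\|y_c\|^2\,.$$
Keeping only the coordinates in the disjoint sets $A_c\setminus O_c$, we conclude
$$\Big\|\sum_cy_c\Big\|^2\approx\Big\|\sum_cP_{A_c}y_c\Big\|^2\ge\sum_c\Big(\|P_{A_c}y_c\|^2-\frac{1+\tau}2\|y_c\|^2\Big)\approx\frac12\sum_c\|y_c\|^2\,.$$
Together with~\eqref{eval}, this shows $x\T Yx\ge-3d^{-1/5}\ge-\frac12$.
\end{proof}

\section{\label{feasible}Feasible points of SDP relaxations for StQPs}

Our next aim is to place a copy of some $W_\eps$ inside any given relaxation. For a map $Q:\Delta^k\to\PP$ and a signed measure $\mu$ on $\Delta^k$, write $Q[\mu]=\int Q\,d\mu$.

The argument has three ingredients. First, a suitable average of $Q$ is close to a polynomial of degree $O(\ln N)$, as in Razborov's work on quantum communication~\cite{Raz}. Second, its quadratic Taylor term almost inherits positivity. This is a quantitative counterpart of the local arguments by which Scheiderer~\cite{Sch} excludes exact SDP representations. Third, matrix concentration lets us move in $r$ directions at once. We begin with the Taylor estimate.

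\begin{lem}\label{taylor}
If $\varphi(t)=\sum_{j\le r}\varphi_jt^j$ is nonnegative on $[0,1]$, then
$$\varphi_0+\varphi_1t+\varphi_2t^2+11r^8t^3\int_0^1\varphi\ \ge\ 0\qquad\mbox{for all }t\in[0,1]\,.$$
\end{lem}

\begin{proof}
Markov's inequality states that $\|\varphi'\|_\infty\le2r^2\|\varphi\|_\infty$ on $[0,1]$. Hence $\varphi\ge\frac12\|\varphi\|_\infty$ on an interval of length $1/(4r^2)$, so that $\|\varphi\|_\infty\le8r^2\int_0^1\varphi$. It also gives $\|\varphi'''\|_\infty\le8r^6\|\varphi\|_\infty$. The Taylor remainder is therefore at most $\frac{64}6r^8t^3\int_0^1\varphi$.
\end{proof}

\begin{prop}\label{feas}
Let $Q$ map $\Delta^k$ to positive semidefinite $N\times N$ matrices, and let $K=d^6$. There is an $m\times k$ matrix $G$, whose nonzero columns are $K$ copies of each of $\pm e_1,\ldots,\pm e_m$, with the following property. For every diagonal sign matrix $D$ there are $\eps\in\{\pm1\}^r$ and a signed measure $\mu$ on $\Delta^k$ of total mass one such that
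$$Q[\mu]\succeq O\qquad\mbox{and}\qquad\int y\T G\T DZ_\eps DGy\,d\mu(y)\le-d^{-25}\,.$$
\end{prop}

\begin{proof}
Put $R=4dK$ and $M=17R^2$. By~\eqref{mdef}, $2KMm\le k$. We use only the finitely many points $y(\omega)=\frac1M\sum_{l=1}^Me_{\omega_l}$, where $\omega\in[k]^M$. Restrict the matrices $Q(y(\omega))$ to the sum of their ranges. Let $\mu_*$ be a probability measure on these points which maximizes $\det Q[\mu_*]$. After a congruence we may assume $Q[\mu_*]=I$. First-order optimality then gives
$$\|Q(y(\omega))\|_F\le\trace Q(y(\omega))\le N\,.$$

\smallskip\noindent\emph{Choice of $G$.} Let $\nu$ be the uniform distribution on $[k]$. For a list $A=(i_1,\ldots,i_j)$ of indices, let $\mu_A$ be the image under $\omega\mapsto y(\omega)$ of
$$(\delta_{i_1}-\nu)\otimes\cdots\otimes(\delta_{i_j}-\nu)\otimes\nu^{\otimes(M-j)}\,.$$
The order of the list is irrelevant, and $\mu_A$ has mass zero unless $A$ is empty. Now $Q(y(\omega))$ is the sum of $Q[\mu_A]$ over all $2^M$ sublists $A$ of $\omega$. For uniform $\omega$ these summands are orthogonal in $L^2$; this is Hoeffding's decomposition. For a list $A$ of $j$ independent uniform indices it follows that
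$$\E\|Q[\mu_A]\|_F^2\le N^2\Big/\binom Mj\,.$$

Arrange the columns $g_1,\ldots,g_k$ of $G$ in uniformly random order. For a block $\beta$, let $T_\beta$ be the set of the $R$ indices $i$ with $g_i=\pm e_a$ for some $a\in\beta$. It is distributed as $R$ independent uniform indices, conditioned on being distinct, and this event has probability at least $\frac12$. For $j\le R$ we have $\binom Mj\ge(16R^2)^j/j!$, and so $\binom Rj\binom Mj^{-1/2}\le4^{-j}$. Consequently
$$\E\sum_{A\subseteq T_\beta,\ |A|>r}\|Q[\mu_A]\|_F\le2N\sum_{j>r}4^{-j}\le N4^{-r}\,.$$
There are $rm/(2d)\le N$ blocks, while $M\le N$ and $4^r\ge N^4$. We can thus fix $G$ such that
\begin{equation}\label{tail}
\sum_{A\subseteq T_\beta,\ |A|>r}\|Q[\mu_A]\|\le M^{-2}\qquad\mbox{for every block }\beta\,.
\end{equation}
This choice involves only the blocks. Replacing each $U_c$ by $DU_cD$ preserves the blocks and Proposition~\ref{pos}(a), so we may write the rest of the proof for $D=I$.

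\smallskip\noindent\emph{One block.} Let $x\in\R^m$ be supported in $\beta$, with $\|x\|_\infty\le1$, and put $\theta_i=\frac12(1+g_i\T x)\in[0,1]$. Define
$$\psi_x(t)=M^{-2}\mu_*+\sum_{A\subseteq T_\beta,\ |A|\le r}t^{|A|}\Big(\prod_{i\in A}\theta_i\Big)\mu_A=\sum_{j\le r}t^j\psi_{x,j}\,,\qquad\bar\psi_x=\int_0^1\psi_x(t)\,dt\,.$$
Without the restriction $|A|\le r$, the sum over $A$ would be the image of $\bigotimes_{i\in T_\beta}\big(\nu+t\theta_i(\delta_i-\nu)\big)\otimes\nu^{\otimes(M-R)}$, a probability measure for $0\le t\le1$. So \eqref{tail} and $Q[\mu_*]=I$ imply $Q[\psi_x(t)]\succeq O$ on $[0,1]$, and also $Q[\bar\psi_x]\succeq O$.

From now on let $t=R^{-1/2}$ and $\eta=11r^8t^3\le1$. Lemma~\ref{taylor}, applied to all polynomials $\xi\T Q[\psi_x(\cdot)]\xi$, yields
\begin{equation}\label{tay}
Q[\psi_{x,0}+t\psi_{x,1}+t^2\psi_{x,2}+\eta\bar\psi_x]\succeq O\,.
\end{equation}

Let $c$ be the colour of $\beta$. Denote by $\E_\pm$ the average over the vectors $x=\frac12(e_a\pm U_ce_a)$, $a\in\beta$, and their negatives. Then $\E_\pm x=0$ and $\E_\pm xx\T=P_\beta(I\pm U_c)/(4d)$. We introduce the linear map
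$$\Phi(W)=\sum_{i<j}(g_i\T Wg_j)\,\mu_{(i,j)}$$
from symmetric matrices to signed measures of mass zero. It is essential that $\Phi$ is the same for all blocks. We have $\psi_{x,0}=\psi_{0,0}$, $\E_\pm\psi_{x,1}=\psi_{0,1}$, and
$$\E_\pm\psi_{x,2}=\psi_{0,2}+\frac1{16d}\Phi\big(P_\beta(I\pm U_c)\big)\,.$$
Set $\chi_\beta=\psi_{0,0}+t\psi_{0,1}+t^2\psi_{0,2}+\eta(\bar\psi_0+\E_+\bar\psi_x+\E_-\bar\psi_x)$. From~\eqref{tay} we get
\begin{equation}\label{block}
Q[\chi_\beta]\succeq O\qquad\mbox{and}\qquad Q\Big[\chi_\beta+\frac{t^2}{16d}\Phi\big(P_\beta(I\pm U_c)\big)\Big]\succeq O\,.
\end{equation}

\smallskip\noindent\emph{All blocks.} Let $\chi=16dR\sum_\beta\chi_\beta$, summed over the blocks of all colours. Use the second inequality in~\eqref{block} for the blocks of colour $c$, and the first for all others. This gives
$$Q_0\pm Q_c\succeq O\quad\mbox{for all }c\,,\qquad\mbox{where }Q_0=Q[\chi+\Phi(I)]\,,\quad Q_c=Q[\Phi(U_c)]\,.$$
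Thus $Q_0\succeq O$, and $Q_c=Q_0^{1/2}V_cQ_0^{1/2}$ with symmetric $V_c$ of norm at most one. For independent uniform signs, the matrix Khintchine inequality \cite[Theorem~4.6.1]{Tro} states
$$\E\,\lambda_{\max}\Big(\sum_c\eps_cV_c\Big)\le\Big(2\,\Big\|\sum_cV_c^2\Big\|\ln N\Big)^{1/2}\le\sqrt{2r\ln N}\le\frac r3\,.$$
Hence there is an $\eps$ such that $\tilde\mu=\chi+\Phi(W_\eps)$ satisfies $Q[\tilde\mu]\succeq O$. The mass of $\tilde\mu$ equals $8rmR(1+M^{-2})(1+3\eta)$, which is positive and at most $64rmR$.

\smallskip\noindent\emph{The objective value.} Write $S[\mu]=M^2\int(Gy)(Gy)\T d\mu$. We have $MGy(\omega)=\sum_lg_{\omega_l}$, and under $\nu$ the columns of $G$ have mean zero and covariance $\frac{2K}kI$. Therefore
$$S[\mu_\emptyset]=\frac{2KM}kI\,,\qquad S[\mu_{(i)}]=g_ig_i\T-\frac{2K}kI\,,\qquad S[\mu_{(i,j)}]=g_ig_j\T+g_jg_i\T\,,$$
and $S[\mu_A]=O$ for longer lists. Since $GG\T=2KI$ and $W_\eps$ has unit diagonal,
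$$S[\Phi(W_\eps)]=4K^2W_\eps-2KI\,.$$

The nuclear norms of $S[\psi_{x,0}]$, $S[\psi_{x,1}]$, $S[\psi_{x,2}]$ and $S[\bar\psi_x]$ are at most $2$, $2R$, $R^2$ and $2R^2$, respectively. For $x=0$ there is cancellation: $\sum_{i\in T_\beta}g_i=0$ gives $S[\psi_{0,2}]=-\frac14\sum_{i\in T_\beta}g_ig_i\T$, of nuclear norm $R/4$. It follows that
$$\|S[\chi_\beta]\|_*\le2+2Rt+\tfrac14Rt^2+6\eta R^2\le70r^8\sqrt R\,,$$
and so $\|S[\chi]\|_*\le560r^9mR^{3/2}$. Thus $S[\tilde\mu]=4K^2(W_\eps+F)$, where by~\eqref{par}
$$\|F\|_*\le1120\,r^9d^{-3/2}m+\frac m{2K}\le\frac m{2d}\,.$$
Proposition~\ref{pos}(a) now gives $Z_\eps\bullet S[\tilde\mu]\le-2K^2m$. Let $\mu$ be $\tilde\mu$ divided by its mass. The integral in the assertion is then at most
$$-\frac{2K^2}{64rRM^2}=-\frac{d^{-23}}{128\cdot272^2\,r}\le-d^{-25}\,.\qquad\qedhere$$
\end{proof}

\section{\label{ellp}The $\ell^p$-constrained problem, $1\le p<2$}

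To pass from sparse vectors to all of $B_p$, we separate large from small coordinates, as in~\cite{BMS}.

\begin{thm}\label{mainthm}
There is an absolute constant $\kappa$ such that, for $1\le p<2$ and $N\ge n\ge3$, every SDP bound of size $N$ for $B_p\subset\R^n$ has ratio
$$\rho\ \ge\ n^{2/p-1}\exp\big(-\kappa\sqrt{\ln n\,\ln\ln N}\big)\,.$$
\end{thm}

\begin{proof}
We show $\rho\ge n^{2/p-1}/d^{65}$. If $n<d^{40}$, this follows from $\rho\ge1$. Otherwise apply Proposition~\ref{feas} with $k=n$ and $D=I$, taking for $Q$ the restriction of $X$ to $\Delta^n\subset B_p$. By~\eqref{signed}, the matrix $C=G\T Z_\eps G$ has $\sdp(C)\le-d^{-25}$.

Now let $y\in B_p$ and $x=Gy$. Each coordinate of $x$ is a signed sum of $2K$ coordinates of $y$, and these groups are disjoint. Hence $\|x\|_p^2\le(2K)^{2-2/p}\le2K$. Write $x=a+b$, where $a$ retains the $s$ coordinates of largest modulus. Then
$$\|b\|^2\le\|b\|_\infty^{2-p}\|x\|_p^p\le s^{1-2/p}\|x\|_p^2\,,$$
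and Proposition~\ref{pos} gives
$$y\T Cy=x\T Z_\eps x\ge\tfrac12\|a\|^2-2d\|a\|\|b\|-d\|b\|^2\ge-3d^2\|b\|^2\,.$$
Since $s\ge n/d^{31}$, we obtain $\alpha^*(C)\ge-d^{40}n^{1-2/p}$. Comparing the two values proves the claim.
\end{proof}

Larger SDPs do gain a power of $n$, by the elementary device of covering $B_p$ with ellipsoids.

\begin{prop}\label{upper}
For $1\le p<2$ and each integer $1\le t\le n$, there is an SDP bound for $B_p$ of size at most $4^tn+1$ and ratio at most $(2\lceil n/t\rceil)^{2/p-1}$.
\end{prop}

\begin{proof}
Split $y$ into pieces $y^{(1)},\ldots,y^{(t)}$ with at most $\lceil n/t\rceil$ coordinates each. There are at most $4^t$ vectors $u\in\R^t$ whose entries are positive multiples of $1/t$ with sum at most $2$. Define diagonal matrices $L_u$ by
$$y\T L_uy=\sum_ju_j^{1-2/p}\|y^{(j)}\|^2\,.$$
For $y\in B_p$, some $u$ satisfies $u_j\ge\|y^{(j)}\|_p^p$ for all $j$, and then $y\T L_uy\le1$. Conversely, if $y\T L_uy\le1$, two applications of H\"older's inequality give
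$$\|y\|_p^p\le\lceil n/t\rceil^{1-p/2}\sum_j\|y^{(j)}\|^p\le(2\lceil n/t\rceil)^{1-p/2}\,.$$
The minimum of $y\T Cy$ over the union of these ellipsoids equals
$$\min\Big\{\sum_uC\bullet X_u:\ \sum_uL_u\bullet X_u\le1\,,\ X_u\succeq O\Big\}\,,$$
which is the required bound.
\end{proof}

So let $0<\delta\le2/p-1$. To reach the ratio $n^{2/p-1-\delta}$, size $\exp(n^{(\delta/\kappa)^2})$ is necessary, while size $\exp(O(n^{\delta p/(2-p)}))$ achieves this ratio up to a constant factor. We do not know the best power of $n$ in this size. In particular, the bounds of~\cite{BFR}, and their refinements by $n^{o(1)}$ levels of Lasserre's or Parrilo's hierarchy, have ratio at least $n^{2/p-1-o(1)}$. These statements concern the worst case in high dimensions. They do not conflict with the frequent exactness of the copositive bound on small random instances, reported in~\cite{BFR}.

\section{\label{norms}Extensions to the unit ball of an arbitrary norm}

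Let $\|\cdot\|_B$ be the norm with unit ball $B\subset\R^n$, and let $\gamma_i$ be independent standard Gaussians. The \emph{type-2 constant} $T$ is the least number such that
$$\E\Big\|\sum_i\gamma_iv_i\Big\|_B^2\le T^2\sum_i\|v_i\|_B^2$$
for all finite families of vectors. For $B_p$ it is of order $n^{1/p-1/2}$. The Gaussian width of a set $\Omega$ is $\width(\Omega)=\E\sup_{x\in\Omega}\gamma\T x$. It satisfies $\width(L\Omega)\le\|L\|\width(\Omega)$ for linear $L$.

Small width will take over the role of sparsity. The first of two lemmas combines standard tools from the local theory of normed spaces.

\begin{lem}\label{type}
There are $1\le k\le n$, points $v_1,\ldots,v_k\in B$ and a linear map $L:\R^n\to\R^k$ with $Lv_i=e_i$ and $\width(LB)=O(\ln^2n)\sqrt k/T$.
\end{lem}

\begin{proof}
Take a family which nearly attains $T$. After perturbing and scaling, all $\|v_i\|_B^2$ are positive integers. Replacing $v_i$ by $\|v_i\|_B^2$ copies of $v_i/\|v_i\|_B$ does not change the law of the Gaussian sum. We obtain $v_1,\ldots,v_l\in B$ with
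$$\lambda:=\Big(\E\Big\|\sum_i\gamma_iv_i\Big\|_B^2\Big)^{1/2}\ge T\sqrt{l/2}\,.$$

By duality there is a random linear functional $\xi=\xi(\gamma)$, whose dual norm has mean square one, with $\E\langle\xi,\sum_i\gamma_iv_i\rangle=\lambda$. Put $\xi_i=\E\gamma_i\xi$. Pisier's theorem \cite[Chapter~2]{Pis} says that the projection $\xi\mapsto\sum_i\gamma_i\xi_i$ has norm $O(\ln n)$ on Gaussian $L^2$ with values in any $n$-dimensional normed space. So the map $L_0y=(\langle\xi_i,y\rangle)_{i\le l}$ has $\width(L_0B)=O(\ln n)$.

The $l\times l$ matrix $A$ with columns $L_0v_i$ has trace $\lambda$ and rank at most $n$. Its singular values $\sigma_1\ge\sigma_2\ge\ldots$ sum to at least $\lambda$. Hence $\sigma_j\ge\lambda/(j(1+\ln n))$ for some $j\le n$. The singular value decomposition provides a $j\times l$ matrix $P$ with $\|P\|\le1$ and $PAA\T P\T=\sigma_j^2I$. The vectors $a_i=PL_0v_i/\sigma_j$ thus satisfy $\sum_ia_ia_i\T=I$.

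By the restricted invertibility theorem of Spielman and Srivastava~\cite{SS}, any $l$ vectors in $\R^j$ with this property include $\lfloor j/4\rfloor$ whose Gram matrix is $\succeq\frac j{4l}I$. For $j<4$ we take a longest $a_i$ instead. In either case we have, after renumbering, vectors $a_1,\ldots,a_k$ with $j/8\le k\le j$, and a map $L_1$ with $L_1a_i=e_i$ and $\|L_1\|\le2\sqrt{l/j}$. Then $L=L_1PL_0/\sigma_j$ has the asserted properties.
\end{proof}

The second lemma is a one-sided variant of the argument by which Krahmer and Ward~\cite{KW} derive Johnson--Lindenstrauss embeddings from the restricted isometry property.

\begin{lem}\label{flip}
In the setting of Section~\ref{sparse}, let $\Omega\ne\{0\}$ be a compact convex subset of $\R^m$ with $\Omega=-\Omega$. Then there is a diagonal sign matrix $D$ such that
$$x\T DZ_\eps Dx\ge-d^{15}\width(\Omega)^2/m\qquad\mbox{for all }x\in\Omega\mbox{ and all }\eps\,.$$
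\end{lem}

\begin{proof}
Let $D$ be uniformly random. Fix $Z=Z_\eps$ and a unit vector $x=a+b$, where $a$ retains the $s$ coordinates of largest modulus, so that $\|b\|_\infty^2\le1/s$. Condition on the signs in these $s$ coordinates. We have $a\T DZDa\ge\frac12\|a\|^2$ by Proposition~\ref{pos}(b). The term $2a\T DZDb$ is a sum of independent signs whose coefficients have square sum at most $4d^2/s$. The term $b\T DZDb$ has mean $2\|b\|^2$. It is the quadratic form of $A=\Diag(b)Z\Diag(b)$ in the signs, where $\|A\|_F^2\le d^2/s$ and $\|A\|\le d/s$. By the Hanson--Wright inequality~\cite{Ver}, it deviates from its mean by more than $\frac18$ with probability at most $2\exp(-\kappa'\min\{\|A\|_F^{-2},\|A\|^{-1}\})$. Using Hoeffding's inequality for the mixed term, we get
\begin{equation}\label{conc}
{\rm Prob}\big(x\T DZDx<\tfrac14\big)\le4\exp(-\kappa''m/d^{10})\,,
\end{equation}
where $\kappa',\kappa''>0$ are absolute constants.

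Put $\varrho=d^7\width(\Omega)/\sqrt m$, and take a maximal $\frac1{8d}$-separated set of unit vectors in $\Omega/\varrho$. By Sudakov's inequality~\cite{Ver}, the logarithm of its cardinality is
$$O\big(d^2\width(\Omega/\varrho)^2\big)=O(m/d^{12})\,.$$
Also $r\le m/d^{12}$. In view of~\eqref{conc}, some $D$ gives the value at least $\frac14$ at all these vectors, for all $2^r$ choices of $\eps$. As $\|Z_\eps\|\le d$, the forms are then nonnegative at every unit vector in $\Omega/\varrho$. By convexity and homogeneity they are nonnegative at every $x\in\Omega$ with $\|x\|\ge\varrho$. At the remaining points they are at least $-d\varrho^2$.
\end{proof}

\begin{thm}\label{general}
There is an absolute constant $\kappa$ such that, for every norm on $\R^n$ with type-2 constant $T$ and all $N\ge n\ge3$, every SDP bound of size $N$ for its unit ball has ratio
$$\rho\ \ge\ T^2\exp\big(-\kappa\sqrt{\ln n\,\ln\ln N}\big)\,.$$
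\end{thm}

\begin{proof}
We show $\rho\ge T^2/d^{71}$. Take $k$, $v_i$ and $L$ from Lemma~\ref{type}. Since $\pm e_1\in LB$, we have $\frac12\le\width(LB)\le d\sqrt k/T$. If $k<d^{40}$, then $T^2\le4d^{42}$ and there is nothing to prove.

Otherwise apply Proposition~\ref{feas} to $Q(y)=X(\sum_iy_iv_i)$, obtaining $G$. Choose $D$ by Lemma~\ref{flip} for $\Omega=GLB$, and after that choose $\eps$ and $\mu$ by Proposition~\ref{feas}. Let $C=L\T G\T DZ_\eps DGL$. Because $L\sum_iy_iv_i=y$, the image of $\mu$ in $B$ shows $\sdp(C)\le-d^{-25}$, by~\eqref{signed}. On the other hand $\|G\|^2=2K$, so that
$$\alpha^*(C)\ge-d^{15}\,\frac{2Kd^2k}{mT^2}\ge-\frac{d^{46}}{T^2}\,.\qquad\qedhere$$
\end{proof}

We close with two classes of norms for which Theorem~\ref{general} is sharp up to a factor $n^{o(1)}$, at size $\exp(n^{o(1)})$.

The \emph{cotype-2 constant} is the least $T'$ with $\sum_i\|v_i\|_B^2\le T'^2\,\E\|\sum_i\gamma_iv_i\|_B^2$ for all finite families. Kwapie\'n's theorem~\cite{Kwa} provides an ellipsoid between $B$ and $TT'B$, and the eigenvalue bound for this ellipsoid has ratio at most $(TT')^2$. So if $T'$ is bounded, \emph{no SDP bound of size $\exp(n^{o(1)})$ improves on the ratio of the best single ellipsoid by more than a factor $n^{o(1)}$}. This applies to every norm of the form $y\mapsto\|Ay\|_p$ with $1\le p\le2$.

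The second class consists of the \emph{symmetric} norms, which are invariant under permutations and sign changes of the coordinates. Here it is enough to constrain the diagonal, in the spirit of~\cite{Nes}, and to round with Gaussians. The link between such rounding and type~2 is developed in~\cite{BLN}.

\begin{prop}
The unit ball of every symmetric norm has an SDP bound of size $O(n^2)$ and ratio $O(T^2\ln^3n)$.
\end{prop}

\begin{proof}
Let $b_j=1/\|e_1+\ldots+e_j\|_B$. Splitting the indices into dyadic ranges gives $\|b\|_B\le1+\log_2n$. For $y\in B$, the $j$-th largest of the $|y_i|$ is at most $b_j$. Thus we get an SDP bound by minimizing $C\bullet W$ over all $W\succeq O$ and all doubly stochastic $P$ with $W_{ii}\le\sum_jP_{ij}b_j^2$ for every $i$.

Given a feasible pair, write $P$ as a convex combination $\sum_l\lambda_lP_l$ of permutation matrices. The vector $u$ with $u_i=\sqrt{W_{ii}}$ is coordinatewise at most $\sqrt{\pi/2}\ \E|\sum_l\gamma_l\sqrt{\lambda_l}P_lb|$. Hence $\|u\|_B\le\sqrt{\pi/2}\,T\|b\|_B$. A centred Gaussian vector $y$ with covariance $W$ satisfies
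$$\E\|y\|_B^2\le\|u\|_B^2\ \E\max_{i:\,u_i>0}(y_i/u_i)^2=O(T^2\ln^3n)\,,$$
and the assertion follows from $C\bullet W=\E\,y\T Cy\ge\alpha^*(C)\,\E\|y\|_B^2$.
\end{proof}

\end{document}
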